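# Private Synthesis from High-Dimensional Bayes Networks: Minimax Wasserstein Rates in Sample Size, Dimension and Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private synthesis of $d$-dimensional tabular data from a Bayes network with Lipschitz conditional laws, in-degree at most $k$ and ancestor sets of size at most $s$. Jia et al. (2025) gave a Wasserstein bound of order $n^{-1/s}$ for $d=o(\log n)$, plus an unquantified privacy error. We determine the minimax rate for every $d$, up to logarithmic factors. With the network unknown, the optimal error per coordinate under $\varepsilon$-differential privacy is
$$\min\Big\{\Big(\frac{\sqrt d}{n}\Big)^{1/\kappa},\ n^{-1/(k+2)}\Big\}+\Big(\frac{d}{n\varepsilon}\Big)^{1/(k+1)},\qquad \kappa=k+2-\frac{k}{s-1}\le s .$$
Thus dimension reduces the effective sample size to $n/\sqrt d$ until the sampling error reaches a plateau. Under approximate privacy with a known network, $\sqrt d$ replaces $d$ in the last term, and this is again optimal.

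## 1 Introduction

A synthetic table is useful when it has nearly the distribution of the real one and reveals little about any single record. Differential privacy (DP; Dwork et al. 2006) formalizes the second requirement. Without structural assumptions, the first needs a sample size exponential in the number $d$ of columns. A Bayes network is a standard way to supply structure.

Jia et al. (2025) proposed `PrAda-GAN`, which trains one sub-generator per column and selects its inputs. Their Theorem 2 bounds its Wasserstein error by
$$(\sqrt d+\log n)\,n^{-1/s}+\overline{\mathcal E}+\text{discriminator approximation error},\tag{1}$$
where $s$ is the size of the largest ancestor set. The bound has three limitations. Its selection step needs $d=o(\log n)$, so the sample must still be exponential in $d$. The cost of privacy is contained in $\overline{\mathcal E}$, which is assumed to vanish. Finally, no lower bound accompanies it.

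In this paper we address all three, with different algorithms and under a Lipschitz condition on the conditional laws. Our contributions are:

- We find how the sampling error depends on $d$. It grows like $(\sqrt d/n)^{1/\kappa}$ and then stays at $n^{-1/(k+2)}$.
- We give an $\varepsilon$-DP algorithm that knows neither the network nor its order and needs no assumption on an optimizer. It is minimax optimal in $(n,d,\varepsilon)$ up to a factor $\log^2(dn)$.
- In the setting of Jia et al., with $(\varepsilon,\delta)$-DP, known order and unknown parents, we extend consistency from $d=o(\log n)$ to $d$ of order $(n\varepsilon)^2$ up to logarithms. No algorithm can go further.

Section 2 discusses earlier work, Section 3 describes the method, Section 4 states the guarantees, and Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

**GAN Based Methods.** Our starting point is the sequential generator of Jia et al. (2025). Ding, Daskalakis, and Feizi (2021) and Birmpa and Hall (2026) justify local discriminators for a known network through subadditivity inequalities.

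**Marginal-based Methods.** `PrivBayes` (Zhang et al. 2017) fits a network to noisy tables. Li, Wang, and Cheng (2023) analyze such methods in total variation and $L^2$. Without privacy, Huang, Chi, and Chen (2026) obtain a total variation rate of about $d\,n^{-1/(k+3)}$ for smooth densities with known parent sets.

**Wasserstein Rates.** For unstructured data, the private rate is $(n\varepsilon)^{-1/d}$ up to logarithms (Boedihardjo, Strohmer, and Vershynin 2024; He, Vershynin, and Zhu 2023). The closest work to ours is Bartl and Eckstein (2026), which builds on Backhoff et al. (2022) and from which we take the Lipschitz condition. For scalar nodes and fully connected parent sets, they prove the non-private rate $n^{-1/(k+2)}$ up to a logarithm, and ask whether it is sharp. This rate is our plateau. Over our class it is sharp when $d$ exceeds an explicit power of $n$, and it is improved below that power.

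**Tools.** We use dyadic noisy counts (Dwork et al. 2010; Chan, Shi, and Song 2011), minimum distance selection (Yatracos 1985) and the exponential mechanism (McSherry and Talwar 2007). Algorithm 2 borrows selection among private candidates from Liu and Talwar (2019), and deletion-based scores from Fang, Dong, and Yi (2022) and Linder et al. (2025). Lemma 3 is a form of the level-one inequality (Talagrand 1996). The privacy lower bounds apply packing (Hardt and Talwar 2010) and fingerprinting (Bun, Ullman, and Vadhan 2014), the latter in the score form of Cai, Wang, and Zhang (2023).

## 3 Proposed Method

### 3.1 Problem Definition

We observe independent records $X_1,\dots,X_n$ with law $P$ on $[0,1]^d$. Corollary 1 treats $\mathbb R^d$. Superscripts denote coordinates.

**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for all events $E$ and all data sets $D,D'$ differing in one record. It is $\varepsilon$-DP if $\delta=0$.

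Throughout, $0<\varepsilon\le1$, $1\le k<s\le d$ and $L>0$. The symbols $\lesssim,\gtrsim,\asymp$ and the constants $C,c$ depend only on $k,s,L$. Put
$$\theta=\frac{k}{s-1},\qquad \kappa=k+2-\theta,\qquad \lambda=\log(2dn),\qquad \chi_\delta=\sqrt{d\log(2/\delta)} .$$

Let $W_1$ be the Wasserstein distance for the $\ell_1$ norm. Our loss is the error per coordinate, $\mathcal W=W_1/d$. The Euclidean Wasserstein distance lies between $\sqrt d\,\mathcal W$ and $d\,\mathcal W$.

The discriminator class $\mathcal F$ consists of the $[0,1]$-valued functions with $|f(x)-f(y)|\le\sum_vw_v|x^v-y^v|$ for some weights $w_v\ge0$ of sum at most one. The metric $\mathcal W^*(P,Q)=\max_{f\in\mathcal F}|Pf-Qf|$ satisfies $\mathcal W\le\mathcal W^*\le1$.

### 3.2 Generators and Bayes Network

For a DAG $G$ on $[d]$, let $\Pi_j$ be the parents of $j$, and let $J^j$ consist of $j$ and its ancestors. Let $\mathcal G$ be the set of DAGs with $|\Pi_j|\le k$ and $|J^j|\le s$ for all $j$. Then $|\mathcal G|\le d^{kd}$.

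**Assumption 1 (Lipschitz Bayes Network).** For some $G\in\mathcal G$, we have $P(dx)=\prod_jK_j(dx^j\mid x^{\Pi_j})$, where
$$W_1\big(K_j(\cdot\mid y),K_j(\cdot\mid y')\big)\le L\|y-y'\|_1\quad\text{for all }j,y,y'.$$

We write $\mathcal P(G)$ for these laws, and $K_j(x)$ for $K_j(\cdot\mid x^{\Pi_j})$. The quantile functions $g_j(x,\cdot)$ of $K_j(x)$ form a sequential generator driven by independent uniform variables. On the line, $W_1$ is the $L^1$ distance between quantile functions, and also between distribution functions.

Fix a resolution $h=2^{-\beta}$ and the fold size $N=\lfloor n/(2s+2)\rfloor$. For $|S|\le k$, fix a finite set $\mathcal K_S$ of $L$-Lipschitz kernels with parents $S$ that approximates every such kernel within $h$ in $W_1$, uniformly in $x$. It exists by the Arzelà–Ascoli theorem. Minimizers and couplings are chosen by fixed measurable rules.

### 3.3 Private Adversarial Training

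First suppose $G$ is given. Group the nodes into $s$ layers by the value of $|J^j|$, so that parents lie in earlier layers. Each layer receives its own fold of $N$ records.

**Noisy tables.** Divide $[0,1]$ into bins $[0,h],(h,2h],\dots$, and let $\Gamma=\{h,2h,\dots,1\}$. The bins divide $[0,1]^{\Pi_j}$ into at most $h^{-k}$ cells, which we identify with their centers. For each node $j$, cell $c$ and dyadic union of bins $I$, count the records of the fold with $X^{\Pi_j}\in c$ and $X^j\in I$.

Replacing a record changes at most $2d(\beta+1)$ counts, each by one. Independent Laplace noise of scale $2d(\beta+1)/\varepsilon$ therefore gives $\varepsilon$-DP. Gaussian noise of standard deviation $4\sqrt{\beta+1}\,\chi_\delta/\varepsilon$ gives $(\varepsilon,\delta)$-DP (Dwork and Roth 2014). The rest of Algorithm 1 is post-processing.

For $t\in\Gamma$, add the at most $\beta+1$ noisy counts in the minimal dyadic decomposition of $[0,t]$, and divide by $N$ to obtain $\tilde F_{j,c}(t)$. Let $\tilde p_j$ be a probability vector closest in $\ell_1$ to $(\tilde F_{j,c}(1))_c$. Let $\tilde K_{j,c}$ minimize $\sum_{t\in\Gamma}|\tilde p_{j,c}K([0,t])-\tilde F_{j,c}(t)|$ over laws $K$ on $\Gamma$.

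**Fitting a layer.** Let $\Lambda$ be the current layer, $O$ the set of earlier nodes, and $Q$ the law already fitted on $O$. Draw $Y\sim Q$. For $j\in\Lambda$, draw a cell $C_j$, given $Y^{\Pi_j}$, from an optimal coupling of $Q^{\Pi_j}$ and $\tilde p_j$. We write $\mathsf E$ for expectation over such artificial variables, with the data held fixed.

For $M,M'\in\prod_{j\in\Lambda}\mathcal K_{\Pi_j}$ and $f\in\mathcal F$, define
$$T_j^\tau(y,t)=\int f(y,v)\big|_{v^j=t}\prod_{l\in\Lambda\setminus\{j\}}\big((1-\tau)M_l+\tau M_l'\big)(dv^l\mid y),\qquad T_j=\int_0^1T_j^\tau\,d\tau .$$
The function $T_j$ is $w_j$-Lipschitz in $t$ and symmetric in $M,M'$. The training objective is
$$\Delta(M)=\sup_{M',f}\Big|\sum_{j\in\Lambda}\mathsf E\int T_j(Y,t)\,\big[M_j(dt\mid Y)-\tilde K_{j,C_j}(dt)\big]\Big| .$$

> **Algorithm 1 (given network).**
> 1. Release the noisy tables.
> 2. For each layer in turn, choose $\hat M$ minimizing $\Delta$ and replace $Q$ by $Q\otimes\hat M$.
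> 3. Output $Q$.

### 3.4 Adaptive Network Selection

Releasing tables for all possible parent sets would cost too much privacy. We instead score candidates against a non-private estimator that is never released.

Let $n'=(s+1)N$. On $n'$ records, define $\hat P$ as follows. Run Algorithm 1 without noise for every $G\in\mathcal G$, obtaining $Q_G$. For each pair $G',G''$, choose $f_{G'G''}\in\mathcal F$ attaining $\mathcal W^*(Q_{G'},Q_{G''})$. With $P_N$ the empirical law of the unused fold, let $\hat P$ be the $Q_G$ minimizing $\max_{G',G''}|(Q_G-P_N)f_{G'G''}|$.

A set of records *supports* $Q$ if each of its subsets $A$ of size $n'$, read in index order, satisfies $\mathcal W^*(\hat P(A),Q)\le2\rho$. Here $\rho=(3C_1+2)h$, with $C_1$ from Lemma 5.

> **Algorithm 2 (unknown network).**
> 1. Take disjoint sets $D_1,D_2$ of $sN$ and $n'+m_0$ records, where $m_0=\lceil(2/\varepsilon)\log(2|\mathcal G|/h)\rceil$.
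> 2. Let $\mu(Q)$ be the probability that Algorithm 1 outputs $Q$ on $D_1$, with Laplace noise for budget $\varepsilon/2$ and $G$ uniform on $\mathcal G$.
> 3. Let $\sigma(Q)$ be the largest size of a subset of $D_2$ that supports $Q$.
> 4. Output $Q$ with probability proportional to $\mu(Q)e^{\varepsilon\sigma(Q)/2}$.

Appendix B gives Algorithm 3, a variant for approximate privacy and known order.

## 4 Theoretical Guarantees

### 4.1 Assumptions

We use only Assumption 1, with $k,s,L$ given. The optimization and analyticity assumptions of Jia et al. are not needed.

The Lipschitz condition is not among their stated assumptions. However, (1) has no term for generator approximation, so it presupposes that the generator class represents $P$. Sub-generators that are Lipschitz in their parents, such as the networks in their experiments, satisfy our condition. Some such condition is necessary for a uniform bound. A star has $k=1$ and $s=2$, yet without continuity its minimax rate is $n^{-1/d}$ (Bartl and Eckstein 2026, Section 4).

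### 4.2 Convergence in Every Dimension

For $\chi\ge0$, define
$$\psi(\chi)=\min\Big\{\Big(\frac{\sqrt d}{n}\Big)^{1/\kappa},\ n^{-1/(k+2)}\Big\}+\Big(\frac{\chi}{n\varepsilon}\Big)^{1/(k+1)} .$$

**Theorem 1.** *Suppose Assumption 1 holds. With $h$ chosen as in the proof, the output $\hat Q$ satisfies the following.*

*(a) If $G$ is unknown, Algorithm 2 is $\varepsilon$-DP and*
$$\mathbb E\,\mathcal W^*(\hat Q,P)\lesssim\lambda^2\,\psi(d).$$

*(b) If $G$ is known, Algorithm 1 with Gaussian noise is $(\varepsilon,\delta)$-DP and $\mathbb E\,\mathcal W^*(\hat Q,P)\lesssim\lambda^2\psi(\chi_\delta)$. Without noise, the bound is $\lambda^2\psi(0)$.*

*(c) If only a topological order of $G$ is known, Algorithm 3 is $(\varepsilon,\delta)$-DP and*
$$\mathbb E\,\mathcal W^*(\hat Q,P)\lesssim\lambda^2\Big[n^{-1/(k+2)}+\big(\chi_\delta/(n\varepsilon)\big)^{1/(k+1)}\Big].$$

**Corollary 1 (Unbounded Data).** *Let $P$ satisfy Assumption 1 on $\mathbb R^d$, and let $R\ge1$ satisfy $\mathbb E[\|X\|_\infty\mathbf 1(\|X\|_\infty>R)]\le n^{-2}$. After clipping to $[-R,R]$ and rescaling, the bounds of Theorem 1 hold for $\mathcal W$ with an extra factor $R$.*

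For sub-exponential coordinates, $R$ can be taken of order $\lambda$. The same is true under the tail condition of Jia et al. in their range of $d$. In that range, part (a) replaces all of (1) by $n^{-1/\kappa}+(n\varepsilon)^{-1/(k+1)}$, up to logarithms. Since $\kappa=2+k(s-2)/(s-1)$, we have $\kappa<s$ unless $k=s-1$, in which case $\kappa=s$.

The factor $\sqrt d$ has the following source. A node may have nearly $d$ descendants, and each of their kernels is estimated with error. A component of the discriminator of size $r$ can correlate with $d$ independent coordinates only by about $r\sqrt d$ in total. Lemma 4 applies this fact at every scale.

### 4.3 Optimality

**Theorem 2.** *There is a network $G\in\mathcal G$, ordered by $1,\dots,d$, such that every algorithm, even one that knows $G$, satisfies*
$$\sup_{P\in\mathcal P(G)}\mathbb E\,\mathcal W(\hat Q,P)\gtrsim\min\{1,\psi(\chi)\}.$$
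*Here $\chi=0$ for arbitrary algorithms, $\chi=\sqrt d$ for $(\varepsilon,\delta)$-DP algorithms with $\delta\le\varepsilon/\sqrt d$, and $\chi=d$ for $\varepsilon$-DP algorithms.*

Parts (a) and (b) of Theorem 1 are therefore optimal up to logarithms. Also, the first term of (1) cannot hold for polynomially large $d$. For $k=1$ and $s=2$, the Euclidean risk is at least of order $\sqrt d\,\min\{d^{1/4}n^{-1/2},n^{-1/3}\}$.

**Corollary 2 (Three Regimes).** *Fix $\varepsilon$, and let $\delta\le\varepsilon/\sqrt d$ with $\log(1/\delta)=O(\lambda)$. Suppose that the network is known, or that its order is known and $s\ge2k+1$. Up to powers of $\lambda$, the $(\varepsilon,\delta)$-DP minimax risk, in the worst case over $\mathcal G$, is:*

| Dimension | Risk |
|---|---|
| $d\le n^{2\theta/(k+2)}$ | $(\sqrt d/n)^{1/\kappa}$ |
| $n^{2\theta/(k+2)}\le d\le n^{2/(k+2)}$ | $n^{-1/(k+2)}$ |
| $n^{2/(k+2)}\le d\le n^2$ | $(\sqrt d/n)^{1/(k+1)}$ |

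## 5 Conclusion

We determined, up to logarithms, how the Wasserstein error of private synthesis from a Lipschitz Bayes network depends on the sample size, the dimension and the privacy budget. Two questions remain. Our algorithms use exhaustive search, and we make no claim about running time or gradient-based training. For $\delta>0$ and an unknown network, there are also parameter ranges outside Corollary 2 where the privacy term is located only between its values at $\chi=\sqrt d$ and $\chi=d$.

## References

- Backhoff, J.; Bartl, D.; Beiglböck, M.; and Wiesel, J. 2022. Estimating processes in adapted Wasserstein distance. *Ann. Appl. Probab.*
- Bartl, D.; and Eckstein, S. 2026. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270, version of May 2026.
- Birmpa, P.; and Hall, E. J. 2026. Graph-informed adversarial modeling: Infimal subadditivity of interpolative divergences. arXiv:2603.20025.
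- Boedihardjo, M.; Strohmer, T.; and Vershynin, R. 2024. Private measures, random walks, and synthetic data. *Probab. Theory Relat. Fields*.
- Bun, M.; Ullman, J.; and Vadhan, S. 2014. Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cai, T. T.; Wang, Y.; and Zhang, L. 2023. Score attack: A lower bound technique for optimal differentially private learning. Preprint.
- Chan, T.-H. H.; Shi, E.; and Song, D. 2011. Private and continual release of statistics. *ACM TISSEC*.
- Ding, M.; Daskalakis, C.; and Feizi, S. 2021. GANs with conditional independence graphs: On subadditivity of probability divergences. *AISTATS*.
- Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.
- Dwork, C.; Naor, M.; Pitassi, T.; and Rothblum, G. 2010. Differential privacy under continual observation. *STOC*.
- Dwork, C.; and Roth, A. 2014. *The Algorithmic Foundations of Differential Privacy*.
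- Fang, J.; Dong, W.; and Yi, K. 2022. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*.
- Fournier, N.; and Guillin, A. 2015. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields*.
- Hardt, M.; and Talwar, K. 2010. On the geometry of differential privacy. *STOC*.
- He, Y.; Vershynin, R.; and Zhu, Y. 2023. Algorithmically effective differentially private synthetic data. *COLT*.
- Huang, S.-C.; Chi, C.-M.; and Chen, J. 2026. Breaking the curse with BAND: Nonparametric distribution estimation in high dimensions. arXiv:2607.26955.
- Jia, K.; Ma, Y.; Li, Y.; and Wang, F. 2025. PrAda-GAN: A private adaptive generative adversarial network with Bayes network structure. arXiv:2511.07997.
- Li, X.; Wang, C.; and Cheng, G. 2023. Statistical theory of differentially private marginal-based data synthesis algorithms. arXiv:2301.08844.
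- Linder, E.; Raskhodnikova, S.; Smith, A.; and Steinke, T. 2025. Privately evaluating untrusted black-box functions. *STOC*.
- Liu, J.; and Talwar, K. 2019. Private selection from private candidates. *STOC*.
- McSherry, F.; and Talwar, K. 2007. Mechanism design via differential privacy. *FOCS*.
- Talagrand, M. 1996. How much are increasing sets positively correlated? *Combinatorica*.
- Yatracos, Y. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
- Zhang, J.; Cormode, G.; Procopiuc, C.; Srivastava, D.; and Xiao, X. 2017. PrivBayes: Private data release via Bayesian networks. *ACM TODS*.

## Appendix A: An Example of a Hard Bayes Network

This example is used in Theorem 2. Put $a=s-1$, $q=\lfloor d/s\rfloor\asymp d$ and $\gamma=\min\{1,L/(2a)\}$. Fix an integer $m\ge32$, and here let $h=m^{-a}$.

**Digits.** Let $x=\sum_lz_l(2m)^{-l}$ and $x'=\sum_lz_l'(2m)^{-l}$, with digits in $\{0,\dots,m-1\}$. Then
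$$|z_l-z'_l|(2m)^{-l}\le2|x-x'|\quad\text{for every }l.\tag{2}$$
Indeed, let $l_0$ be the first differing position. The later differences total at most $\frac12(2m)^{-l_0}$ in absolute value, so $|x-x'|\ge\frac12|z_{l_0}-z'_{l_0}|(2m)^{-l_0}$. These two bounds give (2).

**Core nodes.** Node $v\in[a]$ has parents $\{v-k,\dots,v-1\}\cap[a]$. Let $z$ be uniform on $\{0,\dots,m-1\}^{a\times k}$, a set of size $h^{-k}$. With $i(v)\in[k]$ congruent to $v$ modulo $k$, set
$$x^v(z)=\gamma^v\Big(\sum_{i=1}^kz_{v,i}(2m)^{-i}+\sum_{u=1}^{\min\{v-1,\,a-k\}}z_{u,i(v)}(2m)^{-k-u}\Big),$$
where $\gamma^v$ is a power.

The first sum is fresh noise. Each digit of the second occurs in a parent at the same or an earlier position: in node $u$ if $u\ge v-k$, and in node $v-k$ otherwise. By (2), each such term is a $2\gamma$-Lipschitz function of that parent. Extend it to $[0,1]$ by linear interpolation, keeping its range. The resulting kernel is $L$-Lipschitz and takes values in $[0,1]$.

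The last $k$ core nodes, denoted $\Pi$, together contain every digit. Hence $z\ne z'$ implies
$$\|x^\Pi(z)-x^\Pi(z')\|_1\ge2\varrho,\qquad \varrho=\tfrac14\gamma^a(2m)^{-a}.$$

**Copies.** Each core node $v$ has $q-1$ further children, all equal to $\gamma x^v$. If $z\ne z'$, some core node differs in one of its first $k$ digits. By (2), the corresponding records satisfy
$$\|x-x'\|_1/d\gtrsim m^{-k}.\tag{3}$$

**Responses.** There are $q$ response nodes, indexed by $j\in[q]$, with parents $\Pi$. Fix an integer $r$ with $m^k/\sqrt q\le r\le m^a$, and put $\eta=\min\{L,1\}\,r\varrho\asymp rh$, so that $\eta\le1/8$. Let $\mathcal I$ be the set of triples $(z,j,i)$ with $i\in[r]$. Then $|\mathcal I|=h^{-k}qr$. For $\omega\in[-1,1]^{\mathcal I}$, define
$$u_{j,i}(y)=\sum_z\omega_{z,j,i}\big(1-\|y-x^\Pi(z)\|_1/\varrho\big)_+ .$$

Given parents $y$, response $j$ puts masses $(1\pm\eta u_{j,i}(y))/(2r)$ on the points $(2i-1)/(2r)$ and $2i/(2r)$ respectively, which we call pair $i$. The bumps are disjoint, so $|u_{j,i}|\le1$ and $u_{j,i}$ is $(2/\varrho)$-Lipschitz. Moving mass within pairs shows that the kernel has Lipschitz constant at most $\eta/(2r\varrho)\le L$.

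The remaining $d-sq$ nodes are isolated and equal to zero. This defines $P_\omega\in\mathcal P(G)$, for a network $G\in\mathcal G$ that does not depend on $m$ or $r$.

## Appendix B: Methodologies

### B.1 A Two-step Algorithm

Suppose $\Pi_j\subseteq[j-1]$ for all $j$. The candidates for node $j$ are the kernels $M\in\mathcal K_S$ with $S\subseteq[j-1]$ and $|S|\le k$. For $t\in\Gamma$, let $F_M(x,t)$ be $M([0,t]\mid c)$ rounded down to a multiple of $h$, where $c$ is the cell containing $x^S$. On a fold of $N$ records, define
$$\sigma_j(M)=\max_{M'}\Big|\frac hN\sum_{i=1}^N\sum_{t\in\Gamma}\operatorname{sgn}\big(F_M-F_{M'}\big)(X_i,t)\,\big(F_M(X_i,t)-\mathbf 1(X_i^j\le t)\big)\Big|,$$
where $M'$ ranges over all candidates. Given the earlier choices $\hat\Pi_v$, let $\operatorname{dep}(S)=1+\max_{v\in S}\operatorname{dep}(\hat\Pi_v)$, with $\operatorname{dep}(\emptyset)=1$. With $C_2$ from (10), put
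$$\operatorname{loss}_j(S)=\min_{M\in\mathcal K_S}\sigma_j(M)+(C_2+3)\,h\operatorname{dep}(S).$$

> **Algorithm 3 (known order).**
> 1. For $j=1,\dots,d$, choose $\hat\Pi_j=S$ with probability proportional to $\exp(-\varepsilon_0N\operatorname{loss}_j(S)/4)$, where $\varepsilon_0=\varepsilon/(4\chi_\delta)$.
> 2. On a second fold, release the Gaussian tables for these parent sets. Output the network whose kernels $\hat M_j\in\mathcal K_{\hat\Pi_j}$ minimize $\sum_c\tilde p_{j,c}W_1(M(c),\tilde K_{j,c})$.

## Appendix C: Proofs

### C.1 Proof of Theorem 1

Write
$$n_0(h)=h^{-k-2}\min\{1,\sqrt d\,h^\theta\}\ \ge h^{-k-1}.$$
In this subsection we assume $N\ge\lambda^4n_0(h)$. In particular, $h^{-k-1}\le n$ and $\beta\lesssim\lambda$.

**Lemma 1 (Table Error).** *Fix a node. Suppose a probability vector $p$ and laws $K_c$ satisfy $\sum_c|\tilde F_c(t)-p_cK_c([0,t])|\le2h$ for all $t\in\Gamma$. Then $\|\tilde p-p\|_1\le4h$ and $\sum_c\tilde p_cW_1(\tilde K_c,K_c)\le13h$.*

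*Proof.* The first claim follows from the case $t=1$. For the second, round $K_c$ up to $\Gamma$, which moves it by at most $h$. The minimality of $\tilde K_c$ gives
$$\tilde p_cW_1(\tilde K_c,K_c)\le\tilde p_ch+2|\tilde p_c-p_c|+2h\sum_{t\in\Gamma}|p_cK_c([0,t])-\tilde F_c(t)| .$$
Now sum over $c$. ∎

For a function $\varphi$ on $[0,1]$, let $\|\varphi\|_\circ=\int|\varphi-\int\varphi|$.

**Lemma 2 (Weighted Uniform Samples).** *Let $Z_i$ be independent and uniform on $[0,1]$. Let $0\le a_i\le b$ with $\sum_i a_i\le1$ and $b\ge1/n$, and put $\zeta=\sum_ia_i(\delta_{Z_i}-\mathrm{Leb})$. For $x\ge1$, with probability at least $1-2n^2e^{-x}$, for all $V$ and all $\varphi$ of total variation at most $V$,*
$$\Big|\int\varphi\,d\zeta\Big|\lesssim\sqrt{xbV\|\varphi\|_\circ}+xbV .$$

*Proof.* By Bernstein's inequality, with the stated probability, $|\zeta(I)|\lesssim\sqrt{xb|I|}+xb$ for all intervals with endpoints in $n^{-1}\mathbb Z$. Any interval lies between two such intervals, the inner one possibly empty, whose lengths differ by at most $2/n\le2b$. So the bound extends to all intervals.

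Since $\zeta$ has total mass zero, we may assume $\int\varphi=0$ and $V>0$. Divide $[0,1]$ into $l$ equal intervals, and let $\nu=\sup_{|I|\le1/l}|\zeta(I)|$. The averages of $\varphi$ over these intervals contribute at most $\nu l\|\varphi\|_\circ$.

On an interval where $\varphi$ has variation $V_I$, the remainder is a constant of size at most $V_I$ plus a difference of monotone functions with total increase $V_I$. Level sets of monotone functions are intervals, so the remainder contributes at most $2\nu V_I$. Thus $|\int\varphi\,d\zeta|\le\nu(l\|\varphi\|_\circ+2V)$. Since $\|\varphi\|_\circ\le V$, the choice $l=\lceil\min\{n,V/\|\varphi\|_\circ\}\rceil$ finishes the proof. ∎

**Lemma 3 (Level-one Inequality).** *Let $\phi$ be a function of independent variables $U,R_1,\dots,R_{d'}$, where $d'\le d$ and $|\phi|\le1$. For $x>0$,*
$$\sum_j\mathsf E\big|\mathsf E[\phi\mid U,R_j]-\mathsf E[\phi\mid U]\big|\le\sqrt{2dx}\;\mathsf E|\phi|+4de^{-x}.$$

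*Proof.* Let $S_j$ be the sign of the $j$-th difference, and let $S=\sum_j(S_j-\mathsf E[S_j\mid U])$. The left side equals $\mathsf E[\phi S]$. Given $U$, the $S_j$ are independent. By Hoeffding's inequality, $|S|>\sqrt{2dx}$ with probability at most $2e^{-x}$. Also $|S|\le2d$. ∎

Now fix a layer $\Lambda$. Represent the records of its fold as $X_i^j=g_j(X_i,Z_{ij})$ for $j\in\Lambda$. Condition on the earlier folds, the noise, and the coordinates $X_i^O$. This fixes $Q$, the vectors $\tilde p_j$, the couplings, and the number $N_{j,c}$ of records in each cell. The $Z_{ij}$ remain independent and uniform.

Call a cell *good* if $N_{j,c}>0$ and $\tilde p_{j,c}\le2N_{j,c}/N$. Put $\xi_{j,c}=N_{j,c}^{-1}\sum_{i\in c}(\delta_{Z_{ij}}-\mathrm{Leb})$ for good cells, and $\xi_{j,c}=0$ otherwise. Let $M_j^*\in\mathcal K_{\Pi_j}$ be within $h$ of $K_j$, with quantile function $g_j^*$. With $T_j$ built from $(M^*,M',f)$, define
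$$\Xi=\sup_{M',f}\Big|\sum_{j\in\Lambda}\mathsf E\int T_j\big(Y,g_j^*(Y,u)\big)\,\xi_{j,C_j}(du)\Big|\le1 .$$

**Lemma 4 (Joint Fluctuation).** *The expectation of $\Xi$ over the $Z_{ij}$ is $\lesssim h$.*

*Proof.* Fix $M'$, $f$ and $\tau<1$. Generate $Y$ by the quantile functions of the fitted kernels, from independent uniform variables $U=(U_v)_{v\in O}$. For $j\in\Lambda$, independently draw $R_j=(U_j,B_j)$, with $U_j$ uniform and $B_j$ an independent Bernoulli$(\tau)$ variable. Let $V^j$ be the $U_j$-quantile of $M_j^*(Y)$ if $B_j=0$, and of $M'_j(Y)$ otherwise. Put $\Phi=f(Y,V)$. Then
$$H_j(u):=T_j^\tau\big(Y,g_j^*(Y,u)\big)=\mathsf E[\Phi\mid U,\ R_j=(u,0)],$$
and $H_j$ has total variation at most $w_j$.

*Step 1: decomposition by scale.* Let $\ell_0=\lfloor\theta\beta\rfloor$. For $0\le\ell\le\ell_0$, let $\mathcal B_\ell$ be generated by the first $\ell$ binary digits of every $U_v$, $v\in O$. Let $\mathcal B_{\ell_0+1}$ be generated by $U$. For $0\le\ell\le\ell_0+1$, define
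$$\phi_\ell=\mathsf E[\Phi\mid\mathcal B_\ell,R]-\mathsf E[\Phi\mid\mathcal B_{\ell-1},R],\qquad \varphi_{j,\ell}=\mathsf E[H_j\mid\mathcal B_\ell]-\mathsf E[H_j\mid\mathcal B_{\ell-1}],$$
omitting the second terms when $\ell=0$. Then $H_j=\sum_\ell\varphi_{j,\ell}$, and each $\varphi_{j,\ell}$ has variation at most $2w_j$. By Fubini's theorem, $\varphi_{j,\ell}(u)=\mathsf E[\phi_\ell\mid U,R_j=(u,0)]$.

*Step 2: size of the pieces.* For $\ell\le\ell_0$, resample the digits of every $U_v$, $v\in O$, after position $\ell$, and keep $R$. This produces $Y'$, $V'$ and $\Phi'$. The oscillations of a quantile function over the $2^\ell$ dyadic intervals sum to at most one. The noise at a node is independent of both versions of its parents. Hence
$$\mathsf E|Y^v-Y'^v|\le2^{-\ell}+L\sum_{u\in\Pi_v}\mathsf E|Y^u-Y'^u|,$$
and the same holds for $V^j$ without the first term.

There are at most $s$ layers, so every coordinate changes by $\lesssim2^{-\ell}$ in mean. Thus $\mathsf E|\Phi-\Phi'|\lesssim2^{-\ell}$. Jensen's inequality gives $\mathsf E|\Phi-\mathsf E[\Phi\mid\mathcal B_\ell,R]|\lesssim2^{-\ell}$, so $\mathsf E|\phi_\ell|\lesssim2^{-\ell}$ for all $\ell\le\ell_0+1$.

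Restricting to the event $B_j=0$ shows that
$$\mathsf E\|\varphi_{j,\ell}\|_\circ\le\frac2{1-\tau}\,\mathsf E\big|\mathsf E[\phi_\ell\mid U,R_j]-\mathsf E[\phi_\ell\mid U]\big| .$$
Apply Lemma 3 with $x=2\lambda$, noting that $2^{-\ell}\ge1/(2n)$. Together with $\|\varphi_{j,\ell}\|_\circ\le2w_j$, it yields
$$\sum_j\mathsf E\|\varphi_{j,\ell}\|_\circ\lesssim\frac{\sqrt\lambda}{1-\tau}\min\{1,\sqrt d\,2^{-\ell}\}.\tag{4}$$

*Step 3: the noise seen at each scale.* Put $\zeta_{j,\ell}=\mathsf E[\xi_{j,C_j}\mid\mathcal B_\ell]$ for $\ell\le\ell_0$, and $\zeta_{j,\ell_0+1}=\xi_{j,C_j}$. Then $\mathsf E\int\varphi_{j,\ell}\,d\xi_{j,C_j}=\mathsf E\int\varphi_{j,\ell}\,d\zeta_{j,\ell}$.

The cell $C_j$ depends on $U$ only through at most $s-1$ ancestors. So for $\ell\le\ell_0$, the conditional probability of $C_j=c$ given $\mathcal B_\ell$ is at most $2^{\ell(s-1)}\tilde p_{j,c}$. Therefore $\zeta_{j,\ell}$ takes at most $2^{\ell(s-1)}\le h^{-k}$ values, each of the form in Lemma 2 with $b=b_{j,\ell}:=2^{\ell(s-1)+1}/N$.

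For $\ell=\ell_0+1$ there are again at most $h^{-k}$ values. Here take $b_{j,\ell}=1/N_{j,C_j}$ on good cells. On other cells $\zeta_{j,\ell}=0$, and we take $b_{j,\ell}=0$. Then $\mathsf E\,b_{j,\ell}\le2h^{-k}/N$. In all cases,
$$\mathsf E\,b_{j,\ell}\le2^{\ell(s-1)+1}/N.\tag{5}$$

These measures do not depend on $M'$, $f$ or $\tau$, and there are at most $3dn^2$ of them. With $x=6\lambda$, the conclusion of Lemma 2 holds for all of them outside an event of probability $1/n\le h$.

*Step 4: summation.* Outside that event, the Cauchy–Schwarz inequality with (4), (5) and $\sum_jw_j\le1$ gives
$$\Big|\sum_j\mathsf E\int H_j\,d\xi_{j,C_j}\Big|\lesssim\lambda\sum_{\ell=0}^{\ell_0+1}\Bigg[\sqrt{\frac{2^{\ell(s-1)}\min\{1,\sqrt d\,2^{-\ell}\}}{(1-\tau)N}}+\frac{2^{\ell(s-1)}}N\Bigg].$$
The summands are nondecreasing because $s\ge2$, and $2^{\ell_0+1}\asymp h^{-\theta}$. The right side is thus
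$$\lesssim\lambda^2h\sqrt{\frac{n_0(h)}{(1-\tau)N}}+\frac{\lambda^2h^{-k}}N\lesssim\frac h{\sqrt{1-\tau}} .$$
Integrating over $\tau$ gives $\Xi\lesssim h$. On the exceptional event, use $\Xi\le1$. ∎

**Lemma 5 (Known Network).** *Let $P\in\mathcal P(G)$. Fix any value of the noise that perturbs each $\tilde F_{j,c}(t)$ by at most $h^{k+1}$. Then the output of Algorithm 1 satisfies*
$$\mathbb P\big(\mathcal W^*(\hat Q,P)>C_1h\big)\le3sd\,e^{-cNh^2}.$$

*Proof.* Consider one layer, and put $e_O=\mathcal W^*(Q,P^O)$. Differentiating the product of the mixed kernels in $\tau$ gives
$$(Q\otimes M')f-(Q\otimes M)f=\sum_j\mathsf E\int T_j(Y,t)\,(M_j'-M_j)(dt\mid Y).$$
By the symmetry of $T_j$, it follows that $\mathcal W^*(Q\otimes M,Q\otimes M')\le\Delta(M)+\Delta(M')$.

Integrating $f\in\mathcal F$ against $\prod_{j\in\Lambda}K_j$ gives a function of $y$ with weights $w_v+L\sum_{j:v\in\Pi_j}w_j$. These sum to at most $1+kL$. Comparing $Q\otimes\hat M$ with $Q\otimes M^*$, $Q\otimes K$ and $P^O\otimes K$ in turn, we get
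$$\mathcal W^*(Q\otimes\hat M,P^{O\cup\Lambda})\le2\Delta(M^*)+h+(1+kL)e_O.\tag{6}$$

To bound $\Delta(M^*)$, apply Lemma 1 to the empirical cell frequencies and empirical conditional laws. Cells that are not good have $\tilde p_j$-mass at most $8h$. On good cells, replace $\tilde K_{j,c}$ by the empirical law of the $X_i^j$, and then replace each $X_i^j$ by $g_j^*(Y,Z_{ij})$. Since $T_j$ is $w_j$-Lipschitz,
$$\Delta(M^*)\le21h+\max_jA_j+\Xi,\tag{7}$$
where
$$A_j=\mathsf E\Big[\frac{\mathbf 1(C_j\text{ good})}{N_{j,C_j}}\sum_{i\in C_j}\big|g_j(X_i,Z_{ij})-g_j^*(Y,Z_{ij})\big|\Big].$$

Let $E_j$ be the $W_1$ distance between $P^{\Pi_j}$ and its empirical version on the fold. The mean of $A_j$ over the $Z_{ij}$ is at most
$$h+Lkh+L\,W_1(Q^{\Pi_j},\tilde p_j)\lesssim h+e_O+E_j .$$
On $[0,1]^l$, the empirical law of $N$ points has expected $W_1$ error at most $C_lN^{-1/\max\{l,2\}}$, with an extra factor $\log(1+N)$ if $l=2$ (Fournier and Guillin 2015). Hence $\mathbb E E_j\lesssim N^{-1/(k+1)}\le h$.

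One record changes $E_j$ by at most $k/N$. One row $(Z_{ij})_j$ changes $A_j$ and $\Xi$ by at most $2/N$, because $\tilde p_{j,c}/N_{j,c}\le2/N$ on good cells and $\sum_j w_j\le1$. Apply McDiarmid's inequality to $E_j$, and conditionally to $A_j$ and $\Xi$. Outside an event of probability $3de^{-cNh^2}$, none of them exceeds its respective mean by more than $h$.

By (7) and Lemma 4, the right side of (6) is then $\lesssim h+e_O$. Iterate over the $s$ layers, starting from $e_O=0$. ∎

**Proof of Theorem 1.** Let $h$ be the least power of two that is at least $C_0$ times the claimed bound. If $h>1/8$, a fixed output suffices. Otherwise, since $\kappa\ge k+1\ge2$, we have
$$N\ge C\lambda^4\big(n_0(h)+\chi h^{-k-1}/\varepsilon\big),\tag{8}$$
where $\chi\in\{0,\chi_\delta,d\}$ is the relevant value and $C$ grows with $C_0$. In part (c), (8) holds with $h^{-k-2}$ in place of $n_0(h)$. We take $C_0$ large.

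There are at most $2dn$ noise variables, each of scale $\lesssim\lambda\chi/\varepsilon$. With probability at least $1-h$, every $\tilde F_{j,c}(t)$ is therefore perturbed by $\lesssim\lambda^3\chi/(N\varepsilon)$. By (8), this is at most $h^{k+1}$.

*Part (b).* Privacy was shown in Section 3.3. By Lemma 5 and (8), the error is at most $C_1h$ with probability at least $1-2h$, and it is always at most one. The same probability bound holds for Laplace noise with budget $\varepsilon/2$ and $\chi=d$.

*Part (a).* We have $m_0\lesssim d\lambda/\varepsilon$. So $m_0\le N$ by (8), and the split is possible.

Removing a record from a supporting set leaves a supporting set, so $\sigma$ has sensitivity one. A changed record lies in at most one of $D_1,D_2$. It therefore changes each weight $\mu(Q)e^{\varepsilon\sigma(Q)/2}$ by a factor between $e^{-\varepsilon/2}$ and $e^{\varepsilon/2}$. After normalization, the algorithm is $\varepsilon$-DP.

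Next consider $\hat P$ on $n'$ independent records. Suppose that $Q_G$ is within $C_1h$ of $P$ for the true $G$, and that $|(P_N-P)f_{G'G''}|\le h$ for all pairs. The minimized criterion is then at most $(C_1+1)h$. So $\mathcal W^*(\hat P,Q_G)\le2(C_1+1)h$ and $\mathcal W^*(\hat P,P)\le\rho$. By Lemma 5 and Hoeffding's inequality, the supposition fails with probability at most
$$3sd\,e^{-cNh^2}+2|\mathcal G|^2e^{-2Nh^2}.\tag{9}$$

The set $D_2$ has at most $n^{m_0}$ subsets of size $n'$. By (8), $Nh^2\ge C\lambda^4d/\varepsilon$, so $n^{m_0}$ times (9) is at most $h$. Thus, with probability at least $1-h$, all the estimates $\hat P(A)$ lie within $\rho$ of $P$. On this event,
$$\sigma(Q)=n'+m_0\ \text{ if }\mathcal W^*(Q,P)\le\rho,\qquad \sigma(Q)=n'-1\ \text{ if }\mathcal W^*(Q,P)>3\rho .$$

By part (b) and Markov's inequality, with probability at least $1-4h$ over $D_1$, laws of the first kind have $\mu$-mass at least $1/(2|\mathcal G|)$. A law of the second kind is then output with probability at most $2|\mathcal G|e^{-\varepsilon m_0/2}\le h$. The risk is at most $3\rho+6h\lesssim h$.

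*Part (c).* Each $\operatorname{loss}_j$ has sensitivity $2/N$, so each choice in step 1 is $\varepsilon_0$-DP. By advanced composition (Dwork and Roth 2014), the $d$ choices are $(\varepsilon',\delta)$-DP with
$$\varepsilon'=\sqrt{2d\log(1/\delta)}\,\varepsilon_0+d\varepsilon_0(e^{\varepsilon_0}-1)\le\varepsilon.$$
Step 2 is $(\varepsilon,\delta)$-DP and uses a disjoint fold. This proves privacy.

Let $e_j(M)=\int W_1(M(x),K_j(x))\,P(dx)$. Up to $O(h)$, it equals the $P$-mean of $h\sum_t|F_M(x,t)-K_j([0,t]\mid x)|$. Replace the sample mean in $\sigma_j(M)$ by its expectation, conditioning on $X^1,\dots,X^{j-1}$. The result is at most $e_j(M)+O(h)$. The choice $M'=M_j^*$ shows that it is at least $e_j(M)-O(h)$.

For fixed $j$ and $t$, there are at most $d^{2k}(1+1/h)^{2h^{-k}}$ pairs of functions $F_M(\cdot,t),F_{M'}(\cdot,t)$. By Hoeffding's inequality and $N\ge C\lambda^4h^{-k-2}$, with probability at least $1-h$ all the sample means, for all $j$ and $t$, are within $h$ of their expectations. Hence
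$$|\sigma_j(M)-e_j(M)|\le C_2h\quad\text{for all }j,M.\tag{10}$$

With probability at least $1-h$, each chosen loss exceeds the minimum by $\lesssim\lambda/(N\varepsilon_0)$, which is at most $h$. Compare with $S=\Pi_j$, for which $\sigma_j(M^*_j)\le(C_2+1)h$. Since depths are integers, $\operatorname{dep}(\hat\Pi_j)\le\operatorname{dep}(\Pi_j)$. By induction, both are at most $|J^j|\le s$. The same comparison and (10) then give some $M_j^\circ\in\mathcal K_{\hat\Pi_j}$ with $e_j(M_j^\circ)\lesssim h$.

In step 2, let $p_c$ and $K_c$ be the population cell probabilities and conditional laws for $\hat\Pi_j$. Apply Hoeffding's inequality with a union bound over $j$, $t$ and the at most $2^{h^{-k}}$ sign patterns on cells. With the noise bound, it shows that the hypothesis of Lemma 1 holds at every node with probability at least $1-2h$.

By convexity, $\sum_cp_cW_1(M_j^\circ(c),K_c)\le e_j(M^\circ_j)+Lkh\lesssim h$. Lemma 1 and the minimality of $\hat M_j$ give $\sum_cp_cW_1(\hat M_j(c),M_j^\circ(c))\lesssim h$. So $e_j(\hat M_j)\lesssim h$.

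Finally, generate $\hat X\sim\hat Q$ and $X\sim P$ from the same uniform variables. Then
$$\mathsf E|\hat X^j-X^j|\le e_j(\hat M_j)+L\sum_{v\in\hat\Pi_j}\mathsf E|\hat X^v-X^v| .$$
The learned depth is at most $s$, so $\mathcal W^*(\hat Q,P)\lesssim h$. The exceptional events contribute at most $4h$. ∎

**Proof of Corollary 1.** Let $P'$ be the network on $[-R,R]^d$ whose kernels are the $K_j$ followed by clipping. Clipping and rescaling preserve Assumption 1. Generated from the same uniform variables, $X\sim P$ and $X'\sim P'$ agree whenever $\|X\|_\infty\le R$. Thus $\mathcal W(P,P')\le2n^{-2}$, and the clipped sample equals a sample from $P'$ with probability at least $1-1/n$. Apply Theorem 1 to $P'$, and note that $1/n\le\psi(0)$. ∎

### C.2 Proof of Theorem 2

We use the notation of Appendix A, and write $\operatorname{err}(\omega,\omega')=\|\omega-\omega'\|_1/|\mathcal I|$.

**Lemma 6 (Separation).** $\mathcal W(P_\omega,P_{\omega'})\gtrsim h\operatorname{err}(\omega,\omega')$.

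*Proof.* Put $t=m^k/(rq)$, so that $t^2q\le1$ and $tq\eta\le1/8$. Consider a record with core $z$ whose response $j$ lies in pair $i$. Let $S_j=\pm\operatorname{sgn}(\omega_{z,j,i}-\omega'_{z,j,i})$ at the first and second point of the pair respectively, with $\operatorname{sgn}0=1$. On the common support, define
$$f=m^{-k}\sin\Big(t\sum_{j=1}^qS_j\Big).$$

For fixed $z$, the Lipschitz constant of $f$ in each response is at most $4rtm^{-k}=4/q$. Between different cores, $f$ changes by at most $2m^{-k}$. By (3), $f$ is $O(1)$-Lipschitz for $\|\cdot\|_1/d$.

Given $z$, the $S_j$ are independent signs. Their means under the two laws lie in $[-\eta,\eta]$ and satisfy $\mu_j-\mu_j'=(\eta/r)\sum_i|\omega_{z,j,i}-\omega'_{z,j,i}|$. For independent signs with any means in this range,
$$\frac{\partial}{\partial\mu_j}\mathbb E\sin\Big(t\sum_lS_l\Big)=\sin t\cdot\mathbb E\cos\Big(t\sum_{l\ne j}S_l\Big)\ge\frac t2\Big(1-\frac{t^2q+t^2q^2\eta^2}2\Big)\ge\frac t5 .$$
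Integrate from $\mu'$ to $\mu$ and average over $z$. This gives $P_\omega f-P_{\omega'}f\ge\frac{\eta}{5r}\operatorname{err}(\omega,\omega')$, and $\eta/r\asymp h$. ∎

**Proof of Theorem 2.** Suppose an algorithm has risk at most $c_1h$ on $\mathcal P(G)$, where $h=m^{-a}$. Let $\hat\omega$ minimize $\mathcal W(\hat Q,P_{\hat\omega})$. For small $c_1$, Lemma 6 and the triangle inequality give
$$\mathbb E_\omega\operatorname{err}(\hat\omega,\omega)\le1/100\quad\text{for all }\omega\text{ and all admissible }r.\tag{11}$$

Give the coordinates of $\omega$ independent priors with density $\cos^2(\pi w/2)$ on $[-1,1]$. This density vanishes at $\pm1$ and has Fisher information $\pi^2$. Integration by parts shows that the prior mean of $\partial_\alpha\mathbb E_\omega\hat\omega_\alpha$ is at least $1-\pi(\mathbb E(\hat\omega_\alpha-\omega_\alpha)^2)^{1/2}$. By (11), the squared errors average at most $1/50$ over $\alpha\in\mathcal I$. Writing $\dot\ell=\nabla_\omega\log P_\omega$ for the score, we obtain
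$$\sum_{i=1}^n\mathbb E\langle\hat\omega,\dot\ell(X_i)\rangle=\sum_{\alpha\in\mathcal I}\mathbb E\,\partial_\alpha\mathbb E_\omega\hat\omega_\alpha\ge|\mathcal I|/2.\tag{12}$$

The score has $q$ nonzero entries, each at most $2\eta$ in size. Each coordinate is centered given the core, and is nonzero with probability $h^k/r$. Two coordinates either have disjoint supports or are independent given the core, so they are uncorrelated. For $v\in[-1,1]^{\mathcal I}$, it follows that
$$\mathbb E_\omega\|\dot\ell\|_2^2\le4\eta^2q,\qquad\mathbb E_\omega\langle v,\dot\ell\rangle^2\le4\eta^2q,\qquad|\langle v,\dot\ell\rangle|\le2\eta q.\tag{13}$$

*Sampling error.* By the Cauchy–Schwarz inequality, the left side of (12) is at most $(4n\eta^2q|\mathcal I|)^{1/2}$. Hence $n\gtrsim h^{-k-2}/r$. Taking $r=\lceil m^k/\sqrt q\rceil$, and noting that $m^k=h^{-\theta}$, gives $n\gtrsim n_0(h)$.

*Approximate privacy.* Let $A=\langle\hat\omega,\dot\ell(X_i)\rangle$. Define $A'$ in the same way, but compute $\hat\omega$ with $X_i$ replaced by an independent draw from $P_\omega$. Then $\mathbb EA'=0$. Integrating the privacy inequality over level sets, and using (13), gives
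$$\mathbb EA_+\le e^\varepsilon\,\mathbb EA'_++2\eta q\delta,\qquad \mathbb EA_-\ge e^{-\varepsilon}\,\mathbb EA'_--2\eta q\delta .$$
Since $\mathbb E|A'|\le2\eta\sqrt q$ and $\delta\le\varepsilon/\sqrt d$, we get $\mathbb EA\lesssim\eta\varepsilon\sqrt q$. Then (12) gives $n\varepsilon\gtrsim\sqrt d\,h^{-k-1}$.

*Pure privacy.* Take $r=1/h$, and now let $\omega$ consist of independent uniform signs. Fix a core $z$. Let $\mathcal E_z$ be the event that $|\hat\omega_\alpha-\omega_\alpha|$ averages at most $1/2$ over the $q/h$ coordinates belonging to $z$.

If all records with core $z$ are replaced by zero, the output is independent of these signs. Hoeffding's inequality then bounds the probability of $\mathcal E_z$ by $e^{-q/(8h)}$. With probability at least $3/4$, at most $4nh^k$ records have core $z$. By group privacy, on the true data,
$$\mathbb P(\mathcal E_z)\le\tfrac14+\exp\big(4\varepsilon nh^k-q/(8h)\big).$$
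If $n\varepsilon\le qh^{-k-1}/64$, this is below $1/2$ for every $z$, because $q/h\ge32$. That contradicts (11). Hence $n\varepsilon\gtrsim d\,h^{-k-1}$.

In each case, risk at most $c_1m^{-a}$ implies $m^{-a}\ge c_2\psi(\chi)$. Take the least $m\ge32$ with $m^{-a}<c_2\psi(\chi)$. The risk then exceeds $c_1m^{-a}\gtrsim\min\{1,\psi(\chi)\}$. ∎

**Proof of Corollary 2.** The table lists the order of $\psi(\sqrt d)$, so Theorem 2 gives the lower bounds. For a known network, Theorem 1(b) gives the upper bounds. For a known order, Theorem 1(c) gives the last two rows.

In the first row, put $\alpha=(\sqrt d/n)^{1/\kappa}\le n^{-1/(k+2)}$. Since $s\ge2k+1$ means $\theta\le1/2$, we have $\sqrt d\le\alpha^{-\theta}\le\alpha^{\theta-1}$. Thus $d/n=\sqrt d\,\alpha^{\kappa}\le\alpha^{k+1}$, and Theorem 1(a) applies. ∎
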